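\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{re}{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\e{\varepsilon}
\def\Per{\operatorname{Per}}
\def\bP{\overline{\Phi}}
\def\gE{\gamma_{\rm E}}

\title{Precise Gaussian isoperimetry for $k$ equal sets in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ larger than an absolute constant and every $k\ge2$, the least Gaussian perimeter of a partition of $\R^n$ into $k$ sets of equal Gaussian measure is $\mu_{n,k}/\sqrt2+O(k^{1/n}\log n/\sqrt n)$, where $\mu_{n,k}$ is the expected maximum of $k$ independent Student variables with $n$ degrees of freedom. The additive error tends to zero uniformly for $k\le 2^n$. In particular, for $k=2^n$ the minimum is $\sqrt{3n/2}+o(1)$, which answers a question of Schechtman. After rescaling, the same formula holds on the sphere $S^n$.
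\end{abstract}

\section{Introduction}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. The perimeter $\Per(A)$ of a finite partition $A=\{A_i\}$ is half the sum of the areas of the reduced boundaries of the $A_i$, weighted by the density of $\gamma_n$. Thus each interface is counted once. We study the infimum $P_\gamma(n,k)$ of $\Per(A)$ over all partitions of $\R^n$ into $k$ sets of measure $1/k$.

Schechtman \cite{s} proved that $P_\gamma(n,k)$ is of order $\sqrt{\log k}$ for even $k\le 2n$. He asked what happens for much larger $k$, and in particular whether the $2^n$ orthants, whose perimeter is of order $n$, give the best order for $k=2^n$. (He measures the boundary by $\sqrt{2\pi}$ times its Minkowski content. That content is never smaller than the perimeter, and the two agree for the piecewise smooth partitions constructed below, so our results hold for either notion.) The multi-bubble theorem of Milman and Neeman \cite{mn} later gave
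\[
P_\gamma(n,k)=m_k/\sqrt2\qquad\text{for } k\le n+1,
\]
where $m_k$ is the expected maximum of $k$ independent $N(0,1)$ variables. For $k>n+1$ the right side remains a lower bound. Lu, Wang, Wang, Xia and Zhang \cite[Theorem 1.4]{lw} show that no partition attains it in that range.

It turns out that, to account for the dimension, it is enough to replace the Gaussian variables by Student variables. Let $\mu_{n,k}$ be the expected maximum of $k$ independent variables having Student's $t$ distribution with $n$ degrees of freedom.

\medskip
\noindent{\bf Main Result} {\em There are absolute constants $C$ and $n_0$ such that for all $n\ge n_0$ and all $k\ge2$,
\[
\Big|P_\gamma(n,k)-\frac{\mu_{n,k}}{\sqrt2}\Big|\le C\,k^{1/n}\,\frac{\log n}{\sqrt n}.
\]
Here $\mu_{n,k}$ may be replaced by $\sqrt{n(e^{m_k^2/n}-1)}$ if $k\le 2^n$, and by $\sqrt{n(k^{2/n}-1)}$ if $k\ge 2^n$.}
\medskip

For $k\le2^n$ the minimum is therefore determined up to an additive error that tends to zero. For $k\ge 2^n$ it is determined up to a factor $1+O(\log n/n)$. In particular
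\[
P_\gamma(n,2^n)=\sqrt{3n/2}+O(\log n/\sqrt n),
\]
so the orthants are far from optimal. Corollary \ref{co:3} records two consequences for which a relative error $o(1)$ would not suffice. First, the Milman--Neeman value is correct up to $o(1)$ exactly when $\log k=o(n^{2/3})$. Second, if $P\to\infty$ and $P=o(\sqrt n/\log n)$, the largest number of equal sets into which $\R^n$ can be divided with perimeter at most $P$ is
\[
(1+o(1))\,2\sqrt\pi\,e^{-\gE}\,P\,\Big(1+\frac{2P^2}{n}\Big)^{n/2},
\]
where $\gE$ is Euler's constant. The spherical version of the Main Result is Corollary \ref{co:1}. On $S^n$ the exact minimizers are known for $k\le n+2$; see \cite{lw} and the references there.

The closest earlier work we know of is that of Novaga and Song \cite{ns}. They prove that the least surface area of a convex lattice tile of $\R^n$ is $\sqrt2+O(n^{-1/2})$ times that of a ball of the same volume. The same factor $\sqrt 2$ appears for Poisson--Voronoi cells in \cite{hh}. Two ingredients of our lower bound come from \cite{ns}: averaging the multi-bubble inequality over translates of a Gaussian measure, and estimating the multi-bubble profile by exponential clocks. Novaga and Song then compare each tile with a ball by rearrangement, and they show that the resulting bound has a relative loss of order $n^{-1/2}$. For $k=2^n$ such a loss would be an additive constant.

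To go further we use the multi-bubble inequality to control also the {\em gradients} of the smoothed sets. This requires a one-sided inequality of \v Sid\'ak type with unequal thresholds (Lemma \ref{lm:2}), which is related to Mulgund's comparison theorem for Gaussian maxima \cite{mu} and uses the same exponential tilt. The dimension then enters through the spherical isoperimetric inequality, applied to the level sets of the smoothed sets. The upper bound comes from random Voronoi partitions whose measures are corrected afterwards.

\section{Precise isoperimetry for $k$ sets}

Throughout, $n$ is larger than a suitable absolute constant, $c$, $C$ and the constants in $O(\cdot)$ are absolute, and $\e_n=\log n/\sqrt n$. We write $\varphi$, $\Phi$ and $\bP=1-\Phi$ for the standard normal density, distribution function and tail, and $I=\varphi\circ\Phi^{-1}$. The letters $g,g',g'',g_i$ denote $N(0,1)$ variables, and $Z$ denotes a standard Gaussian vector.

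Most of the work is done on $S^n\subset\R^{n+1}$, with its uniform probability measure $\sigma$. There, areas and perimeters are divided by the volume of $S^n$. If $r$ is the distance from a uniform point of $S^n$ to a fixed point, then $\xi=\sqrt n\cot r$ is a Student variable with $n$ degrees of freedom. For $0<q\le1$ let $\psi(q)$ be the mean of $\xi$ conditioned on its upper tail of probability $q$. The function $\psi$ is decreasing and $\psi(1)=0$. Since $(\sin^{n-1}r)'=(n-1)\cot r\,\sin^{n-1}r$,
\begin{equation}\label{eq:cap}
\text{a cap of measure $q$ has boundary area }\ \frac{n-1}{\sqrt n}\,q\psi(q).
\end{equation}
The derivative of $q\psi(q)$ is the upper $q$-quantile of $\xi$, so integration by parts gives
\begin{equation}\label{eq:mu}
\mu_{n,k}=k(k-1)\int_0^1q\psi(q)(1-q)^{k-2}\,dq .
\end{equation}
Let $m(q)$ be the mean of the distribution function $\Phi^{1/q}$. It is nonnegative and decreasing on $(0,1]$, and $m(1/k)=m_k$. Finally, put
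\[
\Lambda(x)=\operatorname{sign}(x)\sqrt{n(e^{x^2/n}-1)}.
\]

The first lemma collects the one-dimensional estimates that we need.

\begin{lm}\label{lm:1}
(a) If $q=\bP(t)$ with $t\ge1$, then $I(q)/q=t+1/t+O(t^{-3})$ and $m(q)=t+\gE/t+O(t^{-3})$.\\
(b) $\psi(q)\ge\Lambda(I(q)/q)\ge I(q)/q$ for all $0<q\le1$.\\
(c) $\psi(q)=(1+O(\frac{\log n}n))\sqrt{n(q^{-2/n}-1)}$ for $q\le2^{-n/2}$.\\
(d) $\mu_{n,k}=\Lambda(m_k)+O(n^{-1/2})$ for $2\le k\le4^n$, and $\mu_{n,k}=(1+O(\frac{\log n}n))\sqrt{n(k^{2/n}-1)}$ for $k\ge2^n$.
\end{lm}

\begin{proof}
(a) The first formula is the usual expansion of Mills' ratio. For the second we may assume that $t$ is large. Let $M$ have distribution function $\Phi^{1/q}$ and let $H=-\log(-\log\Phi)$. Then $\zeta=H(M)+\log q$ is a standard Gumbel variable, whose mean is $\gE$. We have $H(t)=-\log q+O(q)$, and for $x\ge t/2$ we have $H'(x)=x+O(1/x)$ and $H''(x)=O(1)$. Taylor's formula for $H^{-1}$ gives $M=t+\zeta/t+O((1+\zeta^2)t^{-3})$ on $\{\zeta\ge-t^2/4\}$. The complementary event has probability $\exp(-e^{t^2/4})$ and is negligible, since $\E M^2=O(t^2)$.

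(b) Let $\omega(u)=\sqrt{u/(1-e^{-u})}$. Then $\omega(0)=1$ and $0\le(\log\omega)'\le1/4$ on $[0,\infty)$. With $u=x^2/n$ we have $\Lambda'(x)=e^{u/2}\omega(u)$. So $\Lambda$ is convex on $[0,\infty)$ and
\begin{equation}\label{eq:La}
e^{x^2/2n}\le\Lambda'(x)\le e^{3x^2/4n},\qquad |\Lambda''(x)|\le\frac{2|x|}{n}\,e^{3x^2/4n}.
\end{equation}
The variable $z=\Lambda^{-1}(\xi)$ has density proportional to $\varphi(z)\omega(z^2/n)$. Couple it monotonically with $g$. Comparing the likelihood ratios of the absolute values, we obtain Wallace's inequality \cite{w},
\begin{equation}\label{eq:wal}
|g|\le|z|\le(1-1/2n)^{-1/2}|g|.
\end{equation}
For $q\le1/2$ the claim follows from Jensen's inequality, because $I(q)/q$ is the mean of $g$ on its upper tail of probability $q$. For $q>1/2$ use $q\psi(q)=(1-q)\psi(1-q)$, $I(q)=I(1-q)$, and $\Lambda(\lambda x)\le\lambda\Lambda(x)$ for $x\ge0$ and $0\le\lambda\le1$.

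(c) Let $r$ be the radius of a cap of measure $q$, and let $U$ have density proportional to $u^{n-1}$ on $[0,\sin r]$. Then
\[
\int_0^r\sin^{n-1}x\,dx=\frac{\sin^nr}{n}\,\E\frac1{\sqrt{1-U^2}},\qquad
\frac1{\sqrt{\cos^2r+2/n}}\le\E\frac1{\sqrt{1-U^2}}\le\frac1{\cos r},
\]
where the lower bound is Jensen's inequality. The integral over $[0,\pi]$ is of order $n^{-1/2}$. Hence $q\le2^{-n/2}$ forces $\cos r\ge1/2$, and then $q^{1/n}=(1+O(\frac{\log n}n))\sin r$. By \eqref{eq:cap}, $\psi(q)=(1+O(1/n))\sqrt n\cot r$. This gives (c).

(d) Let $M=\max_{i\le k}g_i$, with the $g_i$ independent. If $k\le4^n$ then $m_k\le2\sqrt n$, and $\Pb(|M-m_k|>x)\le2e^{-x^2/2}$. By \eqref{eq:La} and \eqref{eq:wal}, $\mu_{n,k}=\E\Lambda(M)+O(n^{-1/2})$. By \eqref{eq:La} and Taylor's formula at $m_k$, $\E\Lambda(M)=\Lambda(m_k)+O(n^{-1/2})$.

Now let $k\ge2^n$. The density of the maximum of $k$ copies of $\xi$ is at most $k$ times that of $\xi$, so $\mu_{n,k}\le\psi(1/k)$. By \eqref{eq:mu}, $\mu_{n,k}$ is the average of $\psi$ under a law with mean $2/(k+1)$, so Markov's inequality gives $\mu_{n,k}\ge(1-2/n)\psi(n/k)$. It remains to apply (c).
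\end{proof}

By (d), $\mu_{n,k}\le C\sqrt n\,k^{1/n}$. So multiplying $\mu_{n,k}$ by $1+O(\log n/n)$ changes it by $O(k^{1/n}\e_n)$. We use this without further comment.

The next lemma says that half-spaces of small measure cannot cover Gaussian space much more efficiently than independent ones do.

\begin{lm}\label{lm:2}
Let $0<\delta\le1/2$, let $v_1,\dots,v_N$ be unit vectors, and suppose that $a_i\ge3$ and $a_i\varphi(a_i)\le\delta/10$ for all $i$. Then
\[
\Pb\big(\langle v_i,Z\rangle\le a_i\text{ for all }i\big)\ge\prod_i\Phi(a_i)^{1+\delta}.
\]
\end{lm}

\begin{proof}
After a small perturbation in a larger space we may assume that the $v_i$ are linearly independent. Let $K_x=\{z:\langle v_i,z\rangle\le x_i\text{ for all }i\}$, and minimize the continuous function
\[
F(x)=\log\Pb(Z\in K_x)-(1+\delta)\sum_i\log\Phi(x_i)
\]
over the compact set $\prod_i[a_i,\infty]$. If all coordinates of the minimum point $x$ are infinite, the minimum is $0$ and we are done. Otherwise discard the infinite coordinates. We show that $\partial_iF(x)<0$ for some remaining $i$, which is a contradiction.

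Put $r_i=\partial_i\log\Pb(Z\in K_x)>0$. By the divergence theorem, $b=\E(Z\mid Z\in K_x)$ equals $-\sum r_iv_i$. Thus $\sum r_i\langle b,v_i\rangle=-|b|^2$, and we can fix $i$ with $\langle b,v_i\rangle\le0$. Write $a=x_i$, and let $p$ be the density of $\langle v_i,Z\rangle$ conditioned on $Z\in K_x$. It is supported on $(-\infty,a]$, has nonpositive mean, and satisfies $p(a)=r_i$. By Pr\'ekopa's theorem, $p/\varphi$ is log-concave.

Let $\lambda=2\varphi(a)$ and let $p_0(y)=\varphi(y-\lambda)/\Phi(a-\lambda)$ on $(-\infty,a]$. Then
\[
p_0(a)\le e^{a\lambda}(1+\lambda)\frac{\varphi(a)}{\Phi(a)}<(1+\delta)\frac{\varphi(a)}{\Phi(a)}<\lambda .
\]
So the mean $\lambda-p_0(a)$ of $p_0$ is positive. Suppose that $p(a)>p_0(a)$. Since $\log(p/p_0)$ is concave, $\{p>p_0\}$ is then an interval ending at $a$, and $p$ has a larger mean than $p_0$. This is impossible. Hence $r_i\le p_0(a)<(1+\delta)\varphi(a)/\Phi(a)$, that is, $\partial_iF(x)<0$.
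\end{proof}

We use the theorem of Milman and Neeman \cite{mn} in the following form; see \cite[(4), Lemma 2 and (7)]{ns}. Let $B=\{B_i\}$ be a finite partition of a Gaussian space into sets of measures $f_i\in(0,1)$, and let the $g_i$ be independent. There are numbers $h_i$ such that the index $\iota$ maximizing $g_i-h_i$ satisfies $\Pb(\iota=i)=f_i$, and
\begin{equation}\label{eq:mn}
\sqrt2\,\Per(B)\ \ge\ \E g_\iota\ \ge\ \sum_if_i\,m(f_i).
\end{equation}
The number of sets is not restricted, since one can add dummy coordinates. The second inequality is the clock estimate: $\iota$ maximizes $\E g_\iota$ among all random indices with its law, and the index maximizing $\Phi(g_i)^{1/f_i}$ is one of these.

\begin{lm}\label{lm:3}
Let $B$ be as above, and write $f_i=\bP(t_i)$ and $b_i=\E(Z1_{\{Z\in B_i\}})$. Let $t_0\ge10\sqrt{\log n}$, $\eta=3\log n/t_0^2$ and $w=\sum_{t_i<t_0}f_i$. Then
\begin{gather}
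\sum_{t_i\ge t_0}\max\{|b_i|,(1-\eta)\varphi(t_i)\}\le\Big(1+\frac1n\Big)\sqrt2\,\Per(B)+\frac2n+t_0w,\label{eq:loc1}\\
\sum_i\varphi(t_i)\le\sqrt2\,\Per(B)+\Big(1-\gE+\frac C{t_0^2}\Big)\sum_{t_i\ge t_0}\int_{t_i}^\infty\frac{\varphi(x)}x\,dx+2t_0w.\label{eq:loc2}
\end{gather}
\end{lm}

\begin{proof}
Let $M=\max_i(g_i-h_i)$. Add a constant to the $h_i$ so that $\Pb(M\le0)=1/n$. Since $M$ is $1$-Lipschitz, the Gaussian isoperimetric inequality gives $\Pb(M\le-y)\le\Phi(\Phi^{-1}(1/n)-y)\le e^{-y}/n$ for $y\ge0$. Thus $\E M_+\le\E M+1/n$.

For every $i$ we have $\Phi(h_i)\ge1/n$, so $h_i\ge-t_0/2$. Moreover
\[
f_i\ge\Pb(g_i>h_i,\ g_j\le h_j\text{ for }j\ne i)\ge\bP(h_i)/n .
\]
Since $\bP(t-y)\ge e^{ty-y^2/2}\,\bP(t)$ for $y\ge 0$, it follows that $h_i\ge t_i-2\log n/t_i$ whenever $t_i\ge t_0$. For these $i$ we get $h_i\ge9\sqrt{\log n}$ and, using $\varphi(t_i)\le(t_i+1/t_i)f_i$, also $f_ih_i\ge(1-\eta)\varphi(t_i)$.

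Let $J$ be the set of $i$ with $t_i\ge t_0$ and $|b_i|>f_ih_i$, and put $v_i=b_i/|b_i|$ for $i\in J$. Lemma \ref{lm:2}, with $\delta=1/n$ and thresholds $h_i+y$, gives
\begin{align*}
\sum_{i\in J}(|b_i|-f_ih_i)&=\sum_{i\in J}\E(\langle v_i,Z\rangle-h_i)1_{\{Z\in B_i\}}
\le\E\max_{i\in J}(\langle v_i,Z\rangle-h_i)_+\\
&\le\int_0^\infty\big(1-\Pb(M\le y)^{1+1/n}\big)\,dy\le\Big(1+\frac1n\Big)\E M_+ .
\end{align*}
Consequently the left side of \eqref{eq:loc1} is at most
\[
\Big(1+\frac1n\Big)\Big(\E M+\frac1n+\sum_{t_i\ge t_0}f_ih_i\Big)\le\Big(1+\frac1n\Big)\Big(\E g_\iota+\frac1n+\frac{t_0w}2\Big),
\]
because $\E g_\iota=\E M+\sum_if_ih_i$. Now \eqref{eq:mn} gives \eqref{eq:loc1}.

If $t_i\ge t_0$, Lemma \ref{lm:1}(a) gives $\varphi(t_i)-f_im(f_i)\le(1-\gE+Ct_0^{-2})f_i/t_i$, and Jensen's inequality gives $\int_{t_i}^\infty\varphi(x)x^{-1}dx\ge f_i/(t_i+1/t_i)$. If $t_i<t_0$, then $\varphi(t_i)\le2t_0f_i$. Summing and using \eqref{eq:mn}, we get \eqref{eq:loc2}.
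\end{proof}

The following lower bound is the heart of the paper. It allows unequal measures, which will be needed when we pass from the sphere to $\R^n$.

\begin{pr}\label{pr:1}
Let $k\ge2$ and let $A$ be a finite partition of $S^n$ into sets of measure at most $1/k$. Then
\[
\sqrt{2/n}\,\Per(A)\ge\mu_{n,k}-Ck^{1/n}\e_n .
\]
\end{pr}

\begin{proof}
Discard null sets and assume that $\Per(A)<\infty$. It suffices to prove the bound for
\[
\Pi=\Big(1+\frac1n\Big)\sqrt{\frac2{n-3}}\,\Per(A).
\]

{\em Smoothing.} Fix $a\ge0$. For $\theta\in S^n$ let $B^\theta$ be the partition of $(\R^{n+1},\gamma_{n+1})$ into the cones over the $A_i$, translated by $-a\theta$. If $\theta$ is uniform, the law of $a\theta+Z$ is rotation invariant. So polar coordinates give
\begin{equation}\label{eq:avg}
\int\Per(B^\theta)\,d\sigma(\theta)=\Per(A)\,\E|a\theta+Z|^{-1}\le\frac{\Per(A)}{\sqrt{a^2+n-3}}.
\end{equation}
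To check the inequality, recall that $|a\theta+Z|^2$ is a mixture of $\chi^2_{n+1+2L}$ variables, where $L$ is Poisson with mean $a^2/2$. Hence $\E|a\theta+Z|^{-2}=\E\frac1{n-1+2L}$. Since $a^2\,\E\frac1{n-1+2L}=\E\frac{2L}{n-3+2L}$, this is at most $1/(a^2+n-3)$.

Define $\tau\ge0$ by $\bP(\tau)=1/k$, and let $C_1$ be a large absolute constant. Taking $a=0$ in \eqref{eq:avg} and using \eqref{eq:mn}, we get $\Pi\ge m_k$. If $\tau^3\le C_1\sqrt n\log n$, then $\Lambda(m_k)-m_k\le Cm_k^3/n\le C\e_n$ by \eqref{eq:La}, and Lemma \ref{lm:1}(d) finishes the proof. So assume from now on that $\tau^3>C_1\sqrt n\log n$.

Let $s>0$ and $t_0\ge10\sqrt{\log n}$ be parameters, to be chosen below, and put
\[
a=\frac{n-1}{s\sqrt n},\qquad \tilde s=\frac s{\sqrt{1+s^2}} .
\]
Then $a^2+n-3\ge(n-3)/\tilde s^2$, so \eqref{eq:avg} gives
\begin{equation}\label{eq:avg2}
\Big(1+\frac1n\Big)\sqrt2\int\Per(B^\theta)\,d\sigma\le\tilde s\,\Pi .
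\end{equation}

{\em Level sets.} Let $f_i$, $t_i$, $b_i$ and $w$ be the quantities of Lemma \ref{lm:3} for $B^\theta$, regarded as functions of $\theta$. The spherical gradient of $f_i$ is the tangential part of $ab_i$. Also, a half-space has the longest first moment among sets of a given Gaussian measure. Therefore
\begin{equation}\label{eq:grad}
\varphi(t_i)|\nabla t_i|/a\le|b_i|\le\varphi(t_i).
\end{equation}
The function $f_i$ is the convolution of $1_{A_i}$ with a kernel that is an entire power series in $\langle\theta,\theta'\rangle$ with positive coefficients. Such a kernel is strictly positive definite. So $t_i$ is real analytic and nonconstant, and its critical set is null. By the coarea formula,
\[
V_i(x)=\sigma\{t_i<x\}
\]
is absolutely continuous, with $V_i'(x)=\int_{\{t_i=x\}}|\nabla t_i|^{-1}$. Let $\ell_i(x)$ be the area of $\{t_i=x\}$. By \eqref{eq:grad}, \eqref{eq:cap} and L\'evy's isoperimetric inequality, for almost every $x$ with $V_i(x)>0$,
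\begin{equation}\label{eq:levy}
V_i'(x)\ge\ell_i(x)/a\ge sV_i(x)\psi(V_i(x)).
\end{equation}

We have $\int V_i\varphi\,dx=\int f_i\,d\sigma=\sigma(A_i)$. Hence there is a random pair $(i,T)$ with density $V_i(x)\varphi(x)$. Define
\[
\rho=\frac{V_i'(T)}{V_i(T)},\qquad X=\max\{s\psi(V_i(T)),\,(1-\eta)\rho\},\qquad\kappa=\Pb(T<t_0+1).
\]
By \eqref{eq:levy}, $(1-\eta)\rho\le X\le\rho$. For every $\chi\ge0$, the coarea formula, \eqref{eq:grad} and \eqref{eq:levy} give
\begin{align*}
\E\chi(T)\rho&=\sum_i\int\chi(t_i)\varphi(t_i)\,d\sigma,\\
\E\chi(T)X&\le\sum_i\int_\R\chi\varphi\max\{\ell_i/a,(1-\eta)V_i'\}\,dx\\
&\le\sum_i\int\chi(t_i)\max\{|b_i|,(1-\eta)\varphi(t_i)\}\,d\sigma .
\end{align*}
Also $\kappa=\sum_i\int(f_i-\bP(t_0+1))_+\,d\sigma\ge\frac12\int w\,d\sigma$. It follows that
\[
\E X1_{\{T<t_0\}}\le\E\rho1_{\{T<t_0\}}\le2t_0\int w\,d\sigma\le4t_0\kappa .
\]
Integrating \eqref{eq:loc1} and \eqref{eq:loc2} over $\theta$ and using \eqref{eq:avg2}, we obtain
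\begin{align}
\E X&\le\tilde s\,\Pi+2/n+6t_0\kappa,\label{eq:X}\\
\E\rho&\le\tilde s\,\Pi+\Big(1-\gE+\frac C{t_0^2}\Big)\E\frac1{\max\{T,t_0\}}+4t_0\kappa.\label{eq:rho}
\end{align}

{\em The case $k\ge2^n$.} Take $u=20\sqrt{\log n}$, $t_0=u/2$, $q=1/(k\bP(4u))$ and $s=u/\psi(q)$. Note that $1/k\le q\le n^C/k$. Since $V_i(4u)\bP(4u)\le\sigma(A_i)$, we have $V_i\le q$ on $(-\infty,4u]$. So $X\ge u$ when $T\le4u$, and $V_i'\ge uV_i$ on that half-line. The last inequality says that $V_i(x)\varphi(x)/\varphi(x-u)$ is nondecreasing there. Hence $\kappa\le\Phi(1-u/2)/\Phi(3u)\le n^{-2}$.

Let $\chi(x)=\min\{1,e^{u(x-4u)}\}$. Then $X\ge(1-\chi(T))u+\chi(T)\rho/2$. Integration by parts gives
\[
\E\chi(T)\rho=\E\big(T\chi(T)-\chi'(T)\big)\ge\E\chi(T)(T-u).
\]
Therefore
\[
\E X\ge u+\tfrac12\E\chi(T)(T-3u)\ge u-e^{-u^2}.
\]
By \eqref{eq:X}, $\Pi\ge(u-C/n)/s\ge(1-C/n)\psi(q)$. Parts (c) and (d) of Lemma \ref{lm:1} finish this case.

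{\em The case $k<2^n$.} Now $\tau$ and $m_k$ are at most $\sqrt{2\log k}\le1.2\sqrt n$. Choose $u$, $t_0$ and $s$ by
\[
u^2=\frac{800\sqrt n\log n}{\tau},\qquad t_0=\frac u2,\qquad\tilde s=\frac u\tau .
\]
Then $t_0\ge10\sqrt{\log n}$. Also $\tilde s^2\le800/C_1$, so we may assume that $s\le1/10$.

We first bound $T$ from below. Write $\sigma(A_i)=\bP(\tau_i)$, so that $\tau_i\ge\tau$, and let $W_i(x)=\Phi(sx-\tau_i\sqrt{1+s^2})$. Then $\int W_i\varphi=\int V_i\varphi$. By \eqref{eq:levy} and Lemma \ref{lm:1}(b), $\Phi^{-1}(V_i(x))-sx$ is nondecreasing. Thus $V_i-W_i$ changes sign at most once, from negative to positive. It follows that, given $i$, the variable $T$ stochastically dominates the law with density proportional to $W_i\varphi$. This is the law of $\tilde sg'+g''/\sqrt{1+s^2}$ conditioned on $g'>\tau_i$, with $g'$ and $g''$ independent. So $T$ dominates $u+g/\sqrt{1+s^2}$.

In particular $\kappa\le e^{-u^2/10}$. Since $1/\max\{u+y,u/2\}\le1/u-y/u^2+2y^2/u^3$ for all real $y$, we also have $\E(1/\max\{T,t_0\})\le1/u+2/u^3$. Thus \eqref{eq:X} and \eqref{eq:rho} become
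\begin{equation}\label{eq:two}
\E X\le\tilde s\,\Pi+\frac Cn,\qquad\E\rho\le\tilde s\,\Pi+\frac{1-\gE}u+\frac C{u^3}.
\end{equation}

Bobkov's inequality \cite{b} states that $I(\int V\varphi)\le\int\sqrt{I(V)^2+(V')^2}\,\varphi$ for absolutely continuous $V:\R\to[0,1]$. Apply it to each $V_i$ and sum. Since $I(q)/q$ is decreasing, Lemma \ref{lm:1}(b) gives
\[
kI(1/k)\le\sum_iI(\sigma(A_i))\le\E\sqrt{\Lambda^{-1}(X/s)^2+\rho^2}.
\]
On $[0,\infty)$ the concave function $\Lambda^{-1}$ lies below its tangent $y\mapsto\alpha+\beta y$ at $\Lambda(m_k)$. Here
\[
\beta=1/\Lambda'(m_k),\qquad\alpha=m_k-\beta\Lambda(m_k)\ge0 .
\]
By \eqref{eq:La}, $1/3\le\beta\le1$ and $1-\beta\le C\tau^2/n$. Put $K=\sqrt{1+\beta^2/s^2}$ and $K'=1/((1-\eta)K)$, and note that $K'\le K$. Because $\rho\le X/(1-\eta)$, the function $y\mapsto\sqrt{\beta^2X^2/s^2+y^2}$ is $K'$-Lipschitz on $[X,\rho]$. Its value at $X$ is $KX$. Hence, by \eqref{eq:two},
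\begin{align}
kI(1/k)&\le\alpha+\E\sqrt{\beta^2X^2/s^2+\rho^2}\le\alpha+(K-K')\E X+K'\E\rho\nonumber\\
&\le\alpha+K\tilde s\,\Pi+\frac{CK}n+\frac{K'}u\Big(1-\gE+\frac C{u^2}\Big).\label{eq:main}
\end{align}
Now $K\tilde s=\sqrt{\beta^2+\tilde s^2(1-\beta^2)}$. This number is at most $1$ and lies between $\beta$ and $\beta+Cu^2/n$. Consequently $K\le\tau$ and
\[
\frac{K'}u=\frac1{(1-\eta)K\tilde s\,\tau}\le\frac1\tau\Big(1+\frac{C\log n}{u^2}+\frac{C\tau^2}n\Big).
\]
By Lemma \ref{lm:1}(a), the left side of \eqref{eq:main} is $m_k+(1-\gE)/\tau+O(\tau^{-3})$. So the terms $(1-\gE)/\tau$ on the two sides cancel, and we are left with
\[
\beta\Lambda(m_k)\le\Big(\beta+\frac{Cu^2}n\Big)\Pi+C\Big(\frac{\log n}{\tau u^2}+\frac\tau n+\frac1{\tau^3}\Big).
\]
The last three terms are $O(n^{-1/2})$. We may assume that $\Pi\le\Lambda(m_k)\le C\tau$, and then $u^2\Pi/n\le C\e_n$. Thus $\Pi\ge\Lambda(m_k)-C\e_n$, and Lemma \ref{lm:1}(d) completes the proof.
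\end{proof}

We now construct partitions that match this bound.

\begin{pr}\label{pr:2}
For every $k\ge2$ there is a partition $A$ of $S^n$ into $k$ sets of measure $1/k$, each a finite Boolean combination of caps, such that
\[
\sqrt{2/n}\,\Per(A)\le\mu_{n,k}+Ck^{1/n}\e_n .
\]
\end{pr}

\begin{proof}
Let $C_2$ be a large absolute constant.

{\em The case $k\le n^{C_2}$.} A random choice gives $v_1,\dots,v_k\in S^n$ with $|\langle v_i,v_j\rangle|\le\delta$ for $i\ne j$, where $\delta=C\sqrt{\log n/n}$. Let $h$ minimize the convex function $\int\max_i(\langle v_i,x\rangle-h_i)\,d\sigma+\frac1k\sum h_i$, and let $A_i$ be the set where the $i$th term is largest. Then $\sigma(A_i)=1/k$. The interface between $A_i$ and $A_j$ lies in $\{\langle v_i-v_j,x\rangle=h_i-h_j\}$. Both sides of this hypersurface have measure at least $1/k$, so $|h_i-h_j|\le C\delta$ by concentration of measure. Let $\ell_{ij}$ be the area of the interface. Since $\Delta\langle v,x\rangle=-n\langle v,x\rangle$ on $S^n$, the divergence theorem gives
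\[
n\sum_i\int_{A_i}\langle v_i,x\rangle\,d\sigma=\sum_{i<j}\ell_{ij}\sqrt{|v_i-v_j|^2-(h_i-h_j)^2}\ge(1-C\delta)\sqrt2\,\Per(A).
\]
The left side is at most $n\,\E\max_i\langle v_i,Z\rangle/\E|Z|$. By the Sudakov--Fernique inequality and $\E|Z|\ge\sqrt n$, this is at most $\sqrt{n(1+\delta)}\,m_k$. Hence $\sqrt{2/n}\,\Per(A)\le m_k+C\e_n$. As $m_k\le\Lambda(m_k)$, Lemma \ref{lm:1}(d) gives the claim.

{\em The case $k>n^{C_2}$.} Let $A$ be the Voronoi partition of $k$ independent uniform points $v_i$. We estimate its perimeter, show that its measures are nearly equal, and then make them equal.

Fix $x\in S^n$, and let $p$ and $F$ be the density and the distribution function of $\langle v_1,x\rangle$. Given $\langle v_1,x\rangle=\langle v_2,x\rangle=y$, the gradient at $x$ of $\langle v_1-v_2,\cdot\rangle$ is $\sqrt{1-y^2}$ times the difference of two independent uniform unit tangent vectors. Its mean length is at most $\sqrt{2(1-y^2)}$. Moreover, $p(y)\sqrt{1-y^2}$ is the boundary area of a cap of measure $1-F(y)$. By the coarea formula, \eqref{eq:cap} and \eqref{eq:mu},
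\begin{equation}\label{eq:vor}
\E\Per(A)\le\binom k2\int_{-1}^1p(y)^2F(y)^{k-2}\sqrt{2(1-y^2)}\,dy=\frac{n-1}{\sqrt{2n}}\,\mu_{n,k}.
\end{equation}

Next let $x$ and $y$ be independent uniform points. Let $B_x$ and $B_y$ be the caps centered at them that have $v_1$ on their boundary. Then
\[
\E\sigma(A_1)^2=\E\big(1-\sigma(B_x\cup B_y)\big)^{k-1}.
\]
The measures $q_x,q_y$ of the two caps are independent and uniform on $[0,1]$. They are also independent of the angle at $v_1$ between the directions to $x$ and $y$. We claim that if this angle is at least $\pi/3$ and $q=\max\{q_x,q_y\}\le k^{-1/2}$, then
\begin{equation}\label{eq:int}
\sigma(B_x\cap B_y)\le n^{-4}q .
\end{equation}
Moving the center of the smaller cap away from $v_1$ enlarges that cap, so we may assume that both caps have the same radius $r$. Then $|x+y|^2\le4-\sin^2r$. The intersection lies in $\{\langle\cdot,x+y\rangle\ge2\cos r\}$, hence in a cap of radius $r'$ with $\cot r'=\frac2{\sqrt3}\cot r$. The density of $\xi/\sqrt n$ at $t$ is proportional to $(1+t^2)^{-(n+1)/2}$. So this last cap has measure at most
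\[
2q\Big(\frac{1+\cot^2r}{1+\frac43\cot^2r}\Big)^{n/2}\le2q\,e^{-cn\min\{1,\cot^2r\}}.
\]
By \eqref{eq:wal}, $\bP(\sqrt n\cot r)\le q\le k^{-1/2}$, so $n\cot^2r\ge\frac12\log k$. This proves \eqref{eq:int} if $C_2$ is large.

When the assumptions of the claim hold, $\sigma(B_x\cup B_y)\ge(1-n^{-4})(q_x+q_y)$. In all cases $\sigma(B_x\cup B_y)\ge(q_x+q_y)/2$. The angle is less than $\pi/3$ with probability at most $e^{-cn}$. Therefore
\[
k^2\,\E\sigma(A_1)^2\le\frac{k^2}{(k-1)^2(1-n^{-4})^2}+Ce^{-cn}+Ce^{-c\sqrt k}\le1+Cn^{-4}.
\]
Since $\E\sigma(A_1)=1/k$, the total excess $D=\sum_i(\sigma(A_i)-1/k)_+$ satisfies $\E D\le Cn^{-2}$.

To correct the measures we use caps of measure $v=2^{-n}/k$. By \eqref{eq:cap} and Lemma \ref{lm:1}(c), their boundary area $\ell$ satisfies $\ell/v\le Cnk^{1/n}$. Suppose that $\sigma(A_i)>1/k>\sigma(A_j)$. Averaging over the center, we find such a cap $B$ with
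\[
\operatorname{area}(\partial B\cap A_i)+\ell\sigma(A_i)\le2(\ell/v)\,\sigma(B\cap A_i).
\]
Transfer $B\cap A_i$ from $A_i$ to $A_j$. This moves measure at least $v/2k$, and it increases the perimeter by at most $2\ell/v$ times the measure moved. If the transfer would carry one of the two measures past $1/k$, we instead shrink $B$ concentrically until neither passes $1/k$ and one of them becomes exactly $1/k$. Such a step costs at most $\ell$ and occurs at most $k$ times. So after finitely many steps all measures equal $1/k$, and the total cost is at most $2D\ell/v+k\ell$. Its expectation is at most $Ck^{1/n}/n$. Together with \eqref{eq:vor}, this proves the proposition.
\end{proof}

Let $P_\sigma(n,k)$ be the infimum of the perimeters of partitions of $S^n$ into $k$ sets of measure $1/k$. The two propositions give the result for the sphere.

\begin{co}\label{co:1}
For $n\ge n_0$ and all $k\ge2$,
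\[
\big|P_\sigma(n,k)/\sqrt n-\mu_{n,k}/\sqrt2\big|\le Ck^{1/n}\e_n .
\]
\end{co}

Together with Lemma \ref{lm:1}(d), the next corollary is the Main Result. The sets in a partition of $\R^n$ need not be cones, so we compare $\R^n$ with $S^n$ and let the latitude play the role of the radius.

\begin{co}\label{co:2}
For $n\ge n_0$ and all $k\ge2$,
\[
\big|P_\gamma(n,k)-\mu_{n,k}/\sqrt2\big|\le Ck^{1/n}\e_n .
\]
\end{co}

\begin{proof}
Write points of $\R^n$ as $R\theta$ and points of $S^n$ as $(\theta\cos b,\sin b)$, with $\theta\in S^{n-1}$. The density of the latitude $b$ at its $q$-quantile is the area in \eqref{eq:cap}.

{\em Upper bound.} Let $b(R)$ be the increasing map that sends the law of $R$ under $\gamma_n$ to the law of the latitude. Then $\Psi(R\theta)=(\theta\cos b(R),\sin b(R))$ sends $\gamma_n$ to $\sigma$, and
\[
\|D\Psi\|_{HS}^2\le(n-1)R^{-2}+b'(R)^2 .
\]
We have $\E R^{-2}=1/(n-2)$. Let $y(q)$ be the density of $R$ at its $q$-quantile. Then $y(0)=y(1)=0$ and $y'(q)=(n-1)/R-R$. By Lemma \ref{lm:1}(b), the density of the latitude at its $q$-quantile is at least $c\sqrt n\min\{q,1-q\}$. So Hardy's inequality gives
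\[
\E b'(R)^2\le\frac Cn\int_0^1\frac{y(q)^2\,dq}{\min\{q,1-q\}^2}\le\frac Cn\,\E\Big(\frac{n-1}R-R\Big)^2\le\frac Cn .
\]
Take the partition $A$ of Proposition \ref{pr:2}, rotate it at random, and pull it back by $\Psi$. The Gaussian perimeter of the result is the integral of $|D\Psi^T\nu|$ over the rotated interfaces, where $\nu$ is their unit normal. Under the random rotation, the point and the normal are uniformly distributed. So the expected perimeter is at most
\[
\Per(A)\big(\E\|D\Psi\|_{HS}^2/n\big)^{1/2}\le(1+C/n)\Per(A)/\sqrt n .
\]
This proves the upper bound.

{\em Lower bound.} For $k<n$ it follows from \eqref{eq:mn}, \eqref{eq:La} and Lemma \ref{lm:1}(d). Let $k\ge n$, and let $A$ be a partition of $\R^n$ into $k$ sets of measure $1/k$. The shell $\Sigma=\{|R-\sqrt n|\le3\sqrt{\log n}\}$ has measure at least $1-n^{-2}$. By the Cauchy--Schwarz inequality, $z_0=\int_\Sigma R^{-1}d\gamma_n\ge(1-2n^{-2})/\sqrt n$. Consider the probability measure
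\[
d\tilde\gamma=(z_0R)^{-1}1_\Sigma\,d\gamma_n .
\]
It satisfies $\tilde\gamma(A_i)\le1/k'$ for all $i$, where $k'$ is an integer with $(1-C\sqrt{\log n/n})k\le k'\le k$. Let $R(b)$ be the increasing map that sends the law of the latitude to the law of $R$ under $\tilde\gamma$. Then $\Theta(\theta\cos b,\sin b)=R(b)\theta$ sends $\sigma$ to $\tilde\gamma$.

We bound $D\Theta$ on the band $|b|\le b_0=4\sqrt{\log n/n}$. Under $\tilde\gamma$, the logarithm of the density of $R$ has second derivative $-1-(n-2)/R^2\le-3/2$. So this density is at least $\sqrt{3/2}\,I(q)$ at its $q$-quantile, by the one-dimensional case of the isoperimetric comparison in \cite{bl}. For the latitude, use the variable $z=\Lambda^{-1}(\sqrt n\tan b)$ from the proof of Lemma \ref{lm:1}(b). On the band, $dz/db=(1+O(\frac{\log n}n))\sqrt n$. By the formula for the density of $z$ and \eqref{eq:wal}, that density is $(1+O(\frac{\log n}n))I(q)$ at the $q$-quantile. Thus the density of the latitude is at most $1.1\sqrt n\,I(q)$ on the band. Consequently $R'(b)\le0.9\sqrt n\le R(b)$ there, and
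\[
\|D\Theta\|_{op}\le R/\cos b_0 .
\]
This factor $R$ cancels the factor $1/R$ in $\tilde\gamma$. So the perimeter of $\Theta^{-1}A$ inside the band is at most
\[
\frac{\Per(A)}{z_0\cos b_0}\le\Big(1+\frac{C\log n}n\Big)\sqrt n\,\Per(A).
\]
The complement of the band has measure and boundary area at most $n^{-5}$. Divide it into $k$ further sets, using a rotated copy of the partition in Proposition \ref{pr:2}. For a suitable rotation this adds at most $Ck^{1/n}n^{-4}$ to the perimeter. All sets of the resulting partition of $S^n$ have measure at most $1/k'$, so Proposition \ref{pr:1} gives
\[
\sqrt2\,\Per(A)\ge\mu_{n,k'}-Ck^{1/n}\e_n .
\]
It remains to see that $\mu_{n,k}-\mu_{n,k'}\le Ck^{1/n}\e_n$. For $k>4^n$ this follows from the second formula in Lemma \ref{lm:1}(d). For $k\le4^n$ it follows from the first formula, \eqref{eq:La}, and the estimate $m_{j+1}-m_j=\int_\R\Phi^j\,\bP\le C/j$.
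\end{proof}

\begin{co}\label{co:3}
Let $n\to\infty$.\\
(1) For $k=k(n)\ge2$, the difference $P_\gamma(n,k)-m_k/\sqrt2$ tends to $0$ if and only if $\log k=o(n^{2/3})$. If $n^{-2/3}\log k\to\lambda\in(0,\infty)$, it tends to $\lambda^{3/2}/2$.\\
(2) If $P=P(n)\to\infty$ and $P=o(\sqrt n/\log n)$, the largest $k$ with $P_\gamma(n,k)\le P$ is
\[
(1+o(1))\,2\sqrt\pi\,e^{-\gE}P\,(1+2P^2/n)^{n/2}.
\]
\end{co}

\begin{proof}
For $k\ge2^n$ we have $n(k^{2/n}-1)\ge4\log k\ge2m_k^2$. So the Main Result gives $P_\gamma(n,k)-m_k/\sqrt2\ge c\sqrt n$. In both parts it is therefore enough to consider $k\le2^n$, where $\sqrt2P_\gamma(n,k)=\Lambda(m_k)+O(\e_n)$.

For $x\ge0$ we have $\Lambda(x)-x\ge x^3/6n$, and $\Lambda(x)-x=(1+o(1))x^3/4n$ if $x=o(\sqrt n)$. Since $m_k\sim\sqrt{2\log k}$ as $k\to\infty$, this proves (1).

For (2) put $x=\Lambda^{-1}(\sqrt2P)$. Since $\Lambda'\ge1$, the inequality $P_\gamma(n,k)\le P$ holds if $m_k\le x-C\e_n$ and fails if $m_k\ge x+C\e_n$. By Lemma \ref{lm:1}(a),
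\[
k\sim\sqrt{2\pi}\,e^{-\gE}\,m_k\,e^{m_k^2/2}\qquad\text{as }k\to\infty .
\]
The result follows, because $x\e_n\to0$, $x\sim\sqrt2P$ and $e^{x^2/2}=(1+2P^2/n)^{n/2}$.
\end{proof}

\begin{re}
We do not know whether the error term in the Main Result is optimal. For $k\ge2^n$ the proofs above give the upper bound with error $O(k^{1/n}/\sqrt n)$, so in that range the factor $\log n$ enters only through the lower bound. Is $P_\gamma(n,k)=(1+O(1/n))\,\mu_{n,k}/\sqrt2$ for all $k\ge 2^n$?
\end{re}

\end{document}
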